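# The Implicit Bias of Local Immediate Error Compensation and an Exponential Gain in Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error compensation is designed to make compressed SGD behave like uncompressed SGD. Yet LIEC-SGD, which applies each worker's compression error to its local model at once, was reported to generalize better than uncompressed training. We show that the placement of the error changes which minimizer is learned. For overparameterized regression with label noise, we derive the small-learning-rate dynamics along the manifold of minimizers. With delayed compensation, the compressor disappears from the limit. With immediate compensation and a long averaging period, it survives. Under a symmetry condition, LIEC-SGD then follows the gradient flow of its own expected compression error, plus a sharpness term of weight $1/N$, where $N$ is the number of workers. This bias can be worth an exponential factor in data. With two workers and top-$k$ compression, LIEC-SGD learns a radial unit with an $s$-sparse center from $O(s\log d)$ samples. Every rotation-equivariant algorithm, including parallel SGD and Local SGD with arbitrary hyperparameters, needs $\Omega(d)$.

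## I. Introduction

In data-parallel learning, $N$ workers compute stochastic gradients and a server combines them. Parallel SGD (P-SGD) exchanges these gradients in full. MEM-SGD [2] and DoubleSqueeze [3] compress them and keep the remainder in a buffer for later transmission. LIEC-SGD, proposed by Cheng et al. [1], has no buffer on the workers. Each worker applies the remainder to its own model, and the models are averaged every $H$ iterations.

The convergence theory of these methods treats P-SGD as the ideal and bounds the damage done by compression. The experiments in [1] do not fit this picture. On CIFAR-100, LIEC-SGD reaches 72.4–72.8% test accuracy and P-SGD reaches 71.3%, while the two buffered methods fall below P-SGD. Those runs use $H=32$ or $100$, far longer than the period covered by the analysis in [1].

After every averaging step, the LIEC-SGD model equals its initial value minus a sum of *uncompressed* gradient steps. Can the compressor still determine what is learned, and can it achieve something that uncompressed training cannot? We answer both questions affirmatively.

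**Implicit Regularizer.** We derive the limiting dynamics of LIEC-SGD for general models, batch sizes and compressors (Theorem 1). Under the conditions of Corollary 1, it is the gradient flow of
$$\mathbb E\Big[\tfrac1N\|\mathcal C(g)\|^2+\|g-\mathcal C(g)\|^2\Big],$$
where $g$ is a stochastic gradient and $\mathcal C$ is the compressor. The model therefore moves toward minimizers whose gradients are compressible.

**Immediate versus Delayed Compensation.** MEM-SGD and DoubleSqueeze have the same limit as P-SGD, whatever the compressor (Theorem 2).

**Exponential Separation.** We give a learning problem in which LIEC-SGD with two workers needs logarithmically many samples, while every rotation-equivariant method needs linearly many (Theorem 3). Local SGD is among these methods, so local steps alone do not explain the gain.

**Table I.** Limiting regularizers, with $\mathcal G=\mathbb E\|g\|^2$ and $\mathcal E=\mathbb E\|g-\mathcal C(g)\|^2$.

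| Algorithm | Regularizer | Samples in Theorem 3 ($\alpha\le 1/d$) |
|---|---|---|
| P-SGD | $\mathcal G/N$ [8] | $\Omega(d)$, any hyperparameters |
| Local SGD, long period | $\mathcal G$ [10] | $\Omega(d)$, any hyperparameters |
| MEM-SGD, DoubleSqueeze | $\mathcal G/N$ (Theorem 2) | $\Omega(d)$, in the same limit |
| LIEC-SGD, long period | $\mathcal G/N+(1-1/N)\mathcal E$ (Corollary 1) | $O(s\log d)$ |

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm. A bar over a worker variable denotes its average over the workers. A square matrix is *positive stable* if all its eigenvalues have positive real part.

## II. Related Work

### A. Error-compensation Framework

Immediate use of the local error appears in CSER [4] and, with bidirectional compression, in [1]. Both papers bound the norm of the gradient, which does not distinguish between minimizers. Karimireddy et al. [5] show that error feedback restores the minimum-norm solution in linear least squares. Theorem 2 is a nonlinear counterpart of their result. Recent work argues that compression can harm generalization and adds sharpness-aware steps as a remedy [13]. We know of no earlier derivation of a compressor-dependent regularizer for a fully compensated method.

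### B. Implicit Regularization

SGD with label noise reduces the trace of the Hessian [6], [7]. Li, Wang and Arora [8] describe its motion along the manifold of minimizers, using Katzenberger's theory [9]. We adopt their setting.

The closest work is by Gu, Lyu, Huang and Arora [10]. They show that disagreement between workers strengthens this drift in Local SGD, by a factor of $N$ for long periods. The idea of extracting a slow drift from the disagreement within one period comes from them. Their regularizer depends only on the spectrum of the Hessian, whereas ours depends on the compressor. A basis-dependent regularizer is also known for Adam [11], where it comes from preconditioning. The averaged LIEC-SGD model uses no preconditioner.

### C. Rotation-equivariant Learning

Rotation-equivariant algorithms cannot exploit sparsity [12]. The lower bound in Theorem 3(c) is this classical argument. The new part of the separation is that immediate compensation overcomes it.

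## III. Methodology

### A. Problem Setup

#### 1) Definition

Let $h_j:\mathbb R^D\to\mathbb R$ be the smooth prediction on sample $j$, and put
$$r_j=h_j-y_j,\qquad f=\frac1{2n}\sum_{j=1}^n r_j^2,\qquad \phi_j=\nabla h_j,\qquad \Phi=[\phi_1,\dots,\phi_n].$$
All workers sample from the same training set, as in the proof of Theorem 1 in [1]. A stochastic gradient is
$$g(x)=\frac1b\sum_{j\in J}\big(r_j(x)+\varepsilon_j\big)\phi_j(x).$$
Here $J$ is a uniformly random batch of size $b$. The label noises $\varepsilon_j$ are i.i.d., bounded and symmetric, with variance $\sigma^2>0$. All randomness, including that of the compressor, is fresh at every call.

**Definition 1.** A compressor $\mathcal C$, with residual $\mathcal R(v)=v-\mathcal C(v)$, is *admissible* if it is odd and, for some $\delta>0$ and all $v$,
$$\|\mathcal R(v)\|\le\|v\|\ \text{ almost surely},\qquad \mathbb E\|\mathcal R(v)\|^2\le(1-\delta)\|v\|^2 .$$

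The four compressors of [1] are admissible: top-$k$, random-$k$, the scaled sign $v\mapsto \frac{\|v\|_1}{D}\operatorname{sign}(v)$, and its blockwise version.

#### 2) Assumptions

Fix an open set $\mathcal U\subset\mathbb R^D$, and let $\mathcal M=\{x\in\mathcal U:f(x)=0\}$.

**Assumption 1 (Manifold of minimizers).** $\Phi$ has rank $n$ on $\mathcal M$.

Then $\mathcal M$ is a smooth manifold with tangent space $\ker\Phi^\top$. We write $P$ for the orthogonal projection onto that space, and $\operatorname{grad}$ for the gradient along $\mathcal M$. On $\mathcal M$, define
$$\mathcal G=\mathbb E\|g\|^2=\frac{\sigma^2}{b}\operatorname{tr}\nabla^2f,\qquad \mathcal E=\mathbb E\|\mathcal R(g)\|^2 .$$

**Assumption 2 (Regular residual).** The moments $\mathbb E\,\mathcal R(g(x))$ and $\Sigma(x)=\mathbb E\,\mathcal R(g(x))\mathcal R(g(x))^\top$ are $C^2$ on $\mathcal U$.

By symmetry of the noise, $\mathbb E\,\mathcal R(g)$ vanishes on $\mathcal M$. Its Jacobian there annihilates the tangent space, so it equals $\frac1n\Psi\Phi^\top$ for a unique $\Psi\in\mathbb R^{D\times n}$.

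**Assumption 3 (Stable disagreement).** $K=\Phi^\top\Psi$ is positive stable on $\mathcal M$.

For random-$k$ with $k<D$, Assumption 1 implies the other two, with $\Psi=(1-k/D)\Phi$.

### B. LIEC-SGD Algorithm

We use Algorithm 1 of [1] with the period $H$ as a free parameter, as in the experiments of [1]. Initially $x_0^i=x_0$ and $e_0=0$. Iteration $t$ is as follows.

1. Worker $i$ computes $g_t^i=g(x_t^i)$ and sends $\mathcal C(g_t^i)$.
2. The server forms $v_t=e_t+\frac1N\sum_i\mathcal C(g_t^i)$, broadcasts $p_t=\mathcal C(v_t)$, and keeps $e_{t+1}=v_t-p_t$.
3. Worker $i$ sets $x_{t+1}^i=x_t^i-\eta\big(p_t+\mathcal R(g_t^i)\big)$.

When $H$ divides $t+1$, these steps are replaced by $x_{t+1}^i=\bar x_t-\eta(\bar g_t+e_t)$ and $e_{t+1}=0$.

In DoubleSqueeze, each worker has a buffer like the server's, and the common model moves by $-\eta p_t$. MEM-SGD is the same without server compression.

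**Discussion.** A buffer displaces the model by $O(\eta)$. Errors applied locally accumulate over a long period to a displacement of order at least $\sqrt\eta$, the scale of the fluctuations of SGD itself. Motion along $\mathcal M$ is quadratic in these displacements, so only the second kind affects it at leading order.

### C. Theoretical Analysis

We let $\eta\to0$ with the model, the data, $b$ and $N$ fixed. A *long period* means
$$H=\lceil\eta^{-\gamma}\rceil\quad\text{for a fixed }\gamma\in(1,4/3).$$
For a $D\times n$ matrix $X$ with columns $X_j$, define
$$\mathcal T(X)=\frac1n\sum_{j=1}^nP\,\nabla^2h_j\,X_j .$$
All proofs are in the supplementary material.

**• Case 1: immediate compensation**

**Theorem 1.** Let $\mathcal C$ be admissible and let Assumptions 1–3 hold. At each point of $\mathcal M$, the equation
$$\Psi\Phi^\top X+XK^\top=n\Sigma\Phi\tag{1}$$
has a unique solution $X$. Let $x_0\in\mathcal M$, and suppose that the solution of
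$$\dot{\mathsf x}=-\frac1{4N}\operatorname{grad}\mathcal G-\Big(1-\frac1N\Big)\mathcal T(X),\qquad \mathsf x(0)=x_0,\tag{2}$$
exists in $\mathcal M$ on $[0,T]$. Then LIEC-SGD with a long period satisfies
$$\max_{i}\max_{t\le T/\eta^2}\|x_t^i-\mathsf x(\eta^2t)\|\to0\quad\text{in probability.}\tag{3}$$

A vector has *no tie* for top-$k$ if its $k$-th and $(k+1)$-th largest magnitudes differ. It has no tie for the sign compressors if none of its entries is zero.

**Corollary 1.** Let $b=1$, and let $\mathcal C$ be top-$k$, scaled sign or blockwise sign. Suppose that Assumption 1 holds and that no $\phi_j$ has a tie on $\mathcal U$. Then Assumption 2 holds and $K_{jl}=\langle\phi_j,\mathcal R(\phi_l)\rangle$. If $K$ is positive stable, (2) becomes
$$\dot{\mathsf x}=-\frac14\operatorname{grad}\,\mathbb E\Big[\frac1N\|\mathcal C(g)\|^2+\|g-\mathcal C(g)\|^2\Big]-\frac{\sigma^2}2\Big(1-\frac1N\Big)\mathcal T(\Psi\Omega),\tag{4}$$
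where $\Omega$ is the solution of $K\Omega+\Omega K^\top=K^\top-K$. In particular, the last term vanishes when $K$ is symmetric.

**Remark 1.** $K$ is symmetric whenever top-$k$ selects the same coordinates for all samples. An example is the diagonal network $h_j(x)=\sum_la_{jl}x_l^L$ with $a_{jl}=\pm1$. Its regularizer is proportional to $\sum_lw_l|x_l|^{2L-2}$, where $w_l=1/N$ on the $k$ largest magnitudes and $w_l=1$ elsewhere. Sparsifying the gradients thus favors a sparse model.

**Remark 2.** The proof also applies to $\mathcal C=0$, which is Local SGD. Then (2) reads $\dot{\mathsf x}=-\frac14\operatorname{grad}\mathcal G$, in agreement with [10].

**• Case 2: delayed compensation**

**Theorem 2.** Let $\mathcal C$ be admissible and let Assumption 1 hold. For P-SGD, MEM-SGD, DoubleSqueeze, and LIEC-SGD with fixed $H$, statement (3) holds with (2) replaced by
$$\dot{\mathsf x}=-\frac1{4N}\operatorname{grad}\mathcal G .$$

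**Remark 3.** The compressor-dependent bias therefore needs both immediate compensation and a period that grows as $\eta\to0$. It is absent at the period $\lfloor1/\delta\rfloor$ analyzed in [1].

**• Case 3: a separation in sample complexity**

Consider a radial unit with trainable center $\beta\in\mathbb R^d$ and offset $c\in\mathbb R$:
$$h(x;a)=\tfrac12\big(\|\beta-a\|^2+c^2\big),\qquad x=(\beta,c).$$
The inputs $a_1,\dots,a_n$ are i.i.d. $\mathcal N(0,\alpha^2I_d)$, and $y_j=h(x^*;a_j)$ with $x^*=(\beta^*,c^*)$. The center $\beta^*$ has $s\ge1$ nonzero entries, with magnitudes in $[1,2]$. The scaled test error is
$$\operatorname{Err}(x)=\alpha^{-2}\,\mathbb E_a\big(h(x;a)-h(x^*;a)\big)^2=\|\beta-\beta^*\|^2+\frac{(\|x\|^2-\|x^*\|^2)^2}{4\alpha^2}.\tag{5}$$
The best model with center zero has error $\|\beta^*\|^2$. Let $x_0$ be the interpolating model with the smallest $\|\beta\|$ and with $c\ge0$.

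An algorithm is *rotation-equivariant* if applying an orthogonal matrix to all inputs applies the same matrix, in distribution, to its output center.

**Theorem 3.** There are absolute constants $C_0,C_1$ such that the following holds. Suppose that $c^*\ge C_0\sqrt s$ and
$$C_0\big(s\log d+\alpha d\sqrt{\log d}\big)\le n\le d/2 .$$
With probability at least $1-1/d$ over the inputs, all three statements below are true.

**(a)** Run LIEC-SGD from $x_0$ with any $N\ge2$, $b=1$, top-$(s+1)$ compression and a long period. For every sufficiently large $T$, with probability tending to one as $\eta\to0$,
$$\operatorname{Err}\big(\bar x_{\lfloor T/\eta^2\rfloor}\big)\le C_1(\alpha d/n)^2 .$$

**(b)** Run MEM-SGD or DoubleSqueeze from $x_0$ with any admissible compressor. For every $T$, with probability tending to one as $\eta\to0$, all iterates up to $T/\eta^2$ have error at least $(1-2n/d)\|\beta^*\|^2$.

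**(c)** Every rotation-equivariant algorithm has expected error at least $(1-2n/d)\|\beta^*\|^2$.

**Remark 4.** For $\alpha\le1/d$, part (a) needs only $n=O(s\log d)$ samples. Part (c) is non-asymptotic. It covers P-SGD, Local SGD and decentralized SGD, started at $x_0$ or from any equivariant initialization. The step sizes, periods, batch sizes, number of workers and running time are arbitrary. Momentum, weight decay and isotropic noise injection are also allowed.

**Remark 5.** In this problem, $\operatorname{tr}\nabla^2f$ is constant on $\mathcal M$. The gain therefore comes entirely from the term $\mathcal E$, and not from reducing the trace of the Hessian.

## IV. Conclusion

Compensating every compression error does not remove the compressor's influence on the learned model. When errors are applied locally over long periods, the compressor contributes a regularizer of its own. This regularizer can replace a linear dependence on the dimension by a logarithmic one.

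The results have definite limits. The dynamics are asymptotic in $\eta$, start from an interpolating model, and use fresh label noise. Corollary 1 does not follow trajectories through ties. Theorem 3 matches $k$ to the sparsity and needs small inputs to reach $s\log d$. Its part (b) concerns only the time scale on which LIEC-SGD succeeds. Whether this mechanism accounts for the ResNet results in [1] remains an empirical question.

# Supplementary Material

## V. Theoretical Analysis

### A. Useful Inequalities

We use Gaussian norm and maximum bounds, together with the following standard facts. For the last two, see [14, Theorem 3.4.6 and Lemma 5.3.2].

- **Azuma's inequality.** If $\chi_t$ are martingale differences in a fixed dimension and $\|\chi_t\|\le c_t$, then $\|\sum_t\chi_t\|\le\ell(\sum_tc_t^2)^{1/2}$, except with probability $Ce^{-c\ell^2}$.
- **Random directions.** If $z$ is uniform on the unit sphere of an $m$-dimensional subspace and $\|e\|\le1$, then $\Pr(|\langle z,e\rangle|>t/\sqrt m)\le2e^{-ct^2}$.
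- **Random projections.** If $\Pi$ is a uniformly random rank-$m$ orthogonal projection in $\mathbb R^d$ and $\|z\|=1$, then $\Pr\big(\big|\frac dm\|\Pi z\|^2-1\big|>t\big)\le2e^{-cm t^2}$ for $0<t<1$.

### B. Proofs of Theorems 1 and 2

As in [1], [2], define the virtual sequence $\hat x_{t+1}=\hat x_t-\eta\bar g_t$, with $\hat x_0=x_0$. Each method can be written as
$$x_t^i=\hat x_t+z_t^i+\eta e_t^i,\qquad \sum_iz_t^i=0 .$$

For LIEC-SGD with a long period, $e_t^i=e_t$ and
$$z_{t+1}^i=z_t^i-\eta\Big(\mathcal R(g_t^i)-\frac1N\sum_{i'}\mathcal R(g_t^{i'})\Big),\tag{6}$$
followed by a reset to zero at each multiple of $H$.

For the methods of Theorem 2, take $z_t^i=0$. Then $e_t^i$ is the server buffer plus the average worker buffer. For LIEC-SGD with a fixed period, it is the server buffer plus $(x_t^i-\bar x_t)/\eta$. In this case, $H$ below denotes only the length $\lceil\eta^{-\gamma}\rceil$ of the blocks used in the analysis.

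Put $\ell=\log(1/\eta)$ and $\Lambda=\eta\sqrt H\,\ell^2$. Since $1<\gamma<4/3$,
$$\begin{gathered}\sqrt\eta\,\ell^2=o(\Lambda),\qquad \Lambda^2=o(\sqrt\eta),\qquad \Lambda^3=o(\eta),\\ \eta H\Lambda=o(1),\qquad \Lambda\sqrt\eta\,\ell^2=o(\eta^2H).\end{gathered}\tag{7}$$

Let $\mathcal K$ be a compact neighborhood in $\mathcal M$ of $\mathsf x([0,T])$. All estimates below are uniform over $\mathcal K$. Near $\mathcal K$, the nearest-point projection $\pi$ onto $\mathcal M$ is smooth, its derivative on $\mathcal M$ is $P$, and $\|x-\pi(x)\|=O(\|r(x)\|)$.

Divide time into blocks of length $H$. The *anchor* $x_\circ$ of a block is $\pi(\hat x)$ at its first iteration, and $w_t=\hat x_t-x_\circ$. Let $t^*$ be the first iteration at which one of the following fails:

1. The current anchor lies in $\mathcal K$, and $\|w\|\le\sqrt\eta\,\ell^2$ at the start of the block.
2. $\|w_t\|\le\Lambda$ and $\|z_t^i\|\le\Lambda$ for all $i$.
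3. $\eta\|e_t^i\|\le\Lambda^2$ for all $i$.

We set all increments to zero from $t^*$ on. Azuma's inequality is used polynomially many times in $1/\eta$, so all its applications hold together with probability tending to one. We work on this event.

**Lemma 1.** With probability tending to one, condition 3 holds for all $t\le\min\{t^*,T/\eta^2\}$.

*Proof.* Definition 1 gives $\mathbb E\|\mathcal R(v)\|^m\le(1-\delta)\|v\|^m$ for $m\ge2$. Hence a buffer $e_t$ with input $q_t$ satisfies
$$\|e_{t+1}\|_{L^m}\le(1-\delta)^{1/m}\big(\|e_t\|_{L^m}+\|q_t\|_{L^m}\big).$$
Gradients are bounded before $t^*$. Apply this inequality first to the worker buffers and then to the server buffer. It follows that every moment of $e_t^i$ is $O(1)$. For a fixed period, the extra term $(x_t^i-\bar x_t)/\eta$ is bounded by (6). Since $\Lambda^2/\eta\ge\eta^{1-\gamma}$, Markov's inequality with large $m$ and a union bound finish the proof. ∎

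Now fix a block and number its iterations from $0$. Evaluate $\Phi,\Psi,\Sigma,P,\mathcal T$ at its anchor, and let $z_H^i$ denote the value before the reset. Write $\mathbb E_t$ for conditional expectation given the past.

We have $\nabla^2f(x_\circ)=\Phi\Phi^\top/n$ and $\sum_iz_t^i=0$. By Taylor expansion and independence of the workers, each sequence $u\in\{w,z^1,\dots,z^N\}$ satisfies, before $t^*$,
$$\begin{gathered}u_{t+1}=u_t-\eta\Delta_t,\qquad\|\Delta_t\|=O(1),\\ \mathbb E_t\Delta_t=V\Phi^\top u_t+O(\Lambda^2),\qquad \mathbb E_t\Delta_t\Delta_t^\top=W+o(1),\end{gathered}\tag{8}$$
where
$$(V,W)=\begin{cases}\Big(\dfrac\Phi n,\ \dfrac{\sigma^2}{Nbn}\Phi\Phi^\top\Big),&u=w,\\[2mm] \Big(\dfrac\Psi n,\ \big(1-\tfrac1N\big)\Sigma\Big),&u=z^i.\end{cases}$$
In both cases $\Phi^\top V$ is positive stable. For Theorem 2, only $u=w$ is needed. Put $\rho_t=\Phi^\top u_t$.

**Lemma 2.** Up to and including time $t^*$, we have $\|u_t\|=o(\Lambda)$ and $\|\rho_t\|=O(\sqrt\eta\,\ell^2)$. At the end of a completed block, $\|\rho_H\|=O(\sqrt\eta\,\ell)$.

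*Proof.* Positive stability and compactness give $\|(I-\eta\Phi^\top V)^t\|\le Ce^{-c\eta t}$ for small $\eta$. Unrolling the recursion for $\rho_t$ and applying Azuma's inequality yields
$$\|\rho_t\|=O\big(e^{-c\eta t}\|\rho_0\|+\sqrt\eta\,\ell+\Lambda^2\big).$$
Together with (7), this proves both claims about $\rho$.

The matrices
$$(I-\eta V\Phi^\top)^t=I-\eta V\sum_{t'<t}(I-\eta\Phi^\top V)^{t'}\Phi^\top$$
are uniformly bounded. Unrolling (8) therefore gives
$$\|u_t\|=O\big(\|u_0\|+\eta\sqrt H\,\ell+\eta H\Lambda^2\big)=o(\Lambda).\qquad∎$$

Let $F$ be the vector field in the relevant theorem.

**Lemma 3.** Every block completed by time $t^*$ satisfies
$$\pi(\hat x_H)=x_\circ+\eta^2H\big(F(x_\circ)+o(1)\big)+\sum_{t<H}\chi_t,\tag{9}$$
where the $\chi_t$ are martingale differences of size $O(\eta\Lambda)$.

*Proof.* Define the linear map $\mathcal L(Y)=V\Phi^\top Y+YV^\top\Phi$. Its eigenvalues are sums of an eigenvalue of $V\Phi^\top$ and an eigenvalue of $\Phi^\top V$. The nonzero eigenvalues of these two matrices coincide. Every such sum therefore has positive real part, and $\mathcal L$ is invertible. In particular, (1) has a unique solution.

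By (8),
$$\mathbb E_t\big[u_{t+1}\rho_{t+1}^\top-u_t\rho_t^\top\big]=-\eta\mathcal L(u_t\rho_t^\top)+\eta^2\big(W\Phi+o(1)\big)+O(\eta\Lambda^3).$$
The increment inside the expectation is $O(\eta\Lambda)$. Sum over the block. By Lemma 2 and (7), the boundary terms are $O(\Lambda\sqrt\eta\,\ell^2)=o(\eta^2H)$. Hence
$$\eta\sum_{t<H}u_tu_t^\top\Phi=\eta^2H\big(\mathcal L^{-1}(W\Phi)+o(1)\big)+\sum_{t<H}\chi_t',\tag{10}$$
with martingale differences $\chi_t'=O(\eta\Lambda)$. Direct substitution gives
$$\mathcal L^{-1}(W\Phi)=\frac{\sigma^2}{2Nb}\Phi\quad\text{for }u=w,\qquad \mathcal L^{-1}(W\Phi)=\Big(1-\frac1N\Big)X\quad\text{for }u=z^i .$$

Next we compute the tangential motion. Since $P\phi_j(x_\circ)=0$, we have $P\bar g_t=O(\Lambda)$. Since also $r_j(x_\circ)=0$,
$$P\nabla f(x_\circ+v)=\mathcal T(vv^\top\Phi)+O(\|v\|^3).$$
Substitute $v=w_t+z_t^i+\eta e_t^i$ and average over $i$. The cross terms between $w_t$ and $z_t^i$ cancel, so
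$$\mathbb E_tP\bar g_t=\mathcal T\Big(w_tw_t^\top\Phi+\frac1N\sum_iz_t^iz_t^{i\top}\Phi\Big)+O(\Lambda^3).$$
We have $Pw_0=0$ and $\operatorname{grad}\mathcal G=\frac{2\sigma^2}b\mathcal T(\Phi)$. Summing and using (10) gives
$$Pw_H=\eta^2H\big(F(x_\circ)+o(1)\big)+\sum_{t<H}\chi_t .$$

Azuma's inequality now shows that $\|Pw_H\|=O(\Lambda^2)$. With Lemma 2, this gives $\|w_H\|^2=O(\eta\ell^2)=o(\eta^2H)$. Finally, $\pi(\hat x_H)=x_\circ+Pw_H+O(\|w_H\|^2)$, which proves (9). ∎

**Proof of Theorems 1 and 2.** The field $F$ is $C^1$, and hence Lipschitz on $\mathcal K$. Equation (9) is a perturbed Euler scheme for $F$, with step $\eta^2H\to0$. Over $T/\eta^2$ iterations, every partial sum of the $\chi_t$ is $O(\Lambda\ell)=o(1)$. The discrete Grönwall inequality shows that, up to $t^*$, the anchor of block $m$ is within $o(1)$ of $\mathsf x(m\eta^2H)$. In particular, it lies in $\mathcal K$.

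At the end of each block,
$$\|r(\hat x_H)\|\le\|\Phi^\top w_H\|+O(\Lambda^2)=O(\sqrt\eta\,\ell).$$
So condition 1 cannot fail. Lemmas 1 and 2 exclude a failure of the other two conditions. Thus $t^*>T/\eta^2$ with probability tending to one. All local models stay within $O(\Lambda)$ of their anchors, and (3) follows. ∎

**Proof of Corollary 1.** Each listed compressor commutes with multiplication by real scalars. Near a vector with no tie, it is an orthogonal projection, either onto selected coordinates or onto the span of fixed sign vectors. Locally, therefore,
$$\mathcal R(g)=(r_j+\varepsilon_j)Q_j\phi_j$$
with constant orthogonal projections $Q_j$. This proves Assumption 2 and gives, on $\mathcal M$,
$$\Psi_j=Q_j\phi_j,\qquad \Sigma=\frac{\sigma^2}n\Psi\Psi^\top,\qquad \operatorname{grad}\mathcal E=2\sigma^2\mathcal T(\Psi).$$
The right side of (1) is $\sigma^2\Psi K^\top$, so $X=\frac{\sigma^2}2\Psi(I+\Omega)$ solves it. Substitute into (2) and use $\|g\|^2=\|\mathcal C(g)\|^2+\|\mathcal R(g)\|^2$. ∎

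### C. Proof of Theorem 3

The notation in this subsection is local. Put $\epsilon=C_0^{-1/2}$ and $\nu=(n-1)/d$. Constants denoted by $C$ or hidden in $O(\cdot)$ are absolute and independent of $C_0$, which is chosen large. The hypotheses give
$$s\log d\le\epsilon^2n,\qquad \alpha\sqrt{\log d}\le\epsilon\nu .$$

Let $S$ be the support of $\beta^*$, and regard $\mathbb R^S$ as a subspace of $\mathbb R^d$. Let $Q$ project onto the coordinates outside $S$, and write $v_S=(I-Q)v$.

Let $\bar a$ be the mean input and $\tilde a_j=a_j-\bar a$. Let $\Pi$ project onto $\operatorname{span}\{\tilde a_j\}$, and put $\Pi^\perp=I-\Pi$. Then $\Pi$ is a uniformly random projection of rank $n-1$, independent of $\bar a$. On $\mathbb R^S$, define
$$\Gamma\zeta=(\Pi\zeta)_S,\qquad B=\Gamma/\nu-I,\qquad \|\zeta\|_*=\|\zeta\|_\infty+\|\Pi\zeta\|_\infty/\nu .$$

**Lemma 4.** With probability at least $1-1/d$, the following bounds hold:
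$$\max_j\|a_j\|_\infty=O(\epsilon\nu),\qquad \|\bar a\|=O(\alpha/\sqrt\nu),\qquad \|\Pi\bar a\|+\|\bar a_S\|=O(\alpha),\tag{11}$$
$$\|B\|=O(\epsilon),\qquad \|\zeta\|_*\le3\|\zeta\|\quad(\zeta\in\mathbb R^S),\tag{12}$$
$$\|\Pi\beta^*-\nu\beta^*\|_\infty=O(\epsilon\nu),\qquad \|B^m\beta^*\|_*\le(C\epsilon)^m\quad(m\ge1),\tag{13}$$
$$\operatorname{dist}\big(\beta^*,\operatorname{span}\{a_j\}\big)^2\ge\Big(1-\frac{3n}{2d}\Big)\|\beta^*\|^2 .\tag{14}$$

*Proof.* Gaussian tail bounds give (11). The random projection inequality gives (14), and it gives $\|\Pi e_l\|^2\le2\nu$ for every coordinate vector $e_l$. Applied on a $1/4$-net of the unit sphere of $\mathbb R^S$, it also gives
$$\|B\|=O\big(\sqrt{(s+\log d)/n}\big).$$
In particular, $\|\Pi\zeta\|^2\le2\nu\|\zeta\|^2$ on $\mathbb R^S$. Now (12) follows from $|(\Pi\zeta)_l|\le\|\Pi e_l\|\,\|\Pi\zeta\|$.

Put $\zeta_m=B^m\beta^*$, so that $\|\zeta_m\|\le2\sqrt s\|B\|^m$. The law of $\Pi$ is invariant under orthogonal maps of $\mathbb R^S$ that fix $\beta^*$, and under orthogonal maps of the remaining coordinates. Consequently, the component of $\zeta_m$ orthogonal to $\beta^*$ has a uniformly random direction in its subspace, and so does $Q\Pi\zeta_m$. The component of $\zeta_m$ along $\beta^*$ has entries at most $2\|B\|^m$.

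Apply the random direction inequality at level $C\sqrt{(m+1)\log d}$, with a union bound over all coordinates and all $m$. This yields
$$\|\zeta_m\|_\infty\le C\min\big\{\sqrt s,\sqrt{(m+1)\log d}\big\}\|B\|^m\le(C\epsilon)^m\qquad(m\ge1),$$
$$\|Q\Pi\zeta_m\|_\infty\le C\sqrt{\frac{(m+1)\log d}d}\,\sqrt{\nu s}\,\|B\|^m\le\nu(C\epsilon)^{m+1}\qquad(m\ge0).$$
The first line uses $\min\{s,\log d\}(s+\log d)\le2s\log d$. Since $(\Pi\zeta_m)_S=\nu(\zeta_m+\zeta_{m+1})$, we obtain (13). ∎

Work on this event. Put $u=\beta-\bar a$ and $u^*=\beta^*-\bar a$. Then
$$h_j=\tfrac12(\|u\|^2+c^2)-\langle\tilde a_j,u\rangle+\tfrac12\|\tilde a_j\|^2 .$$
Since $\sum_j\tilde a_j=0$, the interpolating models form the sphere
$$\Pi u=\Pi u^*,\qquad \|u\|^2+c^2=\|u^*\|^2+c^{*2}.\tag{15}$$
By (11) and $c^*\ge C_0\sqrt s$, the model $x_0$ has center $\Pi\beta^*$ and $c>0$.

We have $\phi_j=(\beta-a_j,c)$, so $\|\phi_j\|^2=2y_j$ on (15). Hence $\mathcal G$ is constant there. Moreover, $\Phi$ has rank $n$ wherever $c\ne0$.

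**Proof of (b) and (c).** By Theorem 2, the delayed methods remain within $o(1)$ of $x_0$. Its center lies in the span of the inputs, so (5) and (14) prove (b).

For (c), consider the orthogonal map that fixes the span of the inputs and negates its complement. It leaves the data unchanged. Given the data, the component of the output center in that complement therefore has a symmetric law. Its expected squared distance from the corresponding component of $\beta^*$ is at least the left side of (14). ∎

**Proof of (a).** Let $\mathcal U$ be the open set on which both of the following hold:

- For every $j$, the entries of $\phi_j$ indexed by $S$ and by $c$ are strictly larger in magnitude than all its other entries.
- The vectors $Q(\beta-a_j)$ are linearly independent.

On $\mathcal U$, the matrix $K$ is the Gram matrix of these vectors, so it is symmetric and positive definite. On $\mathcal M$, we have $\mathcal E=\sigma^2\|Qu\|^2+\text{const}$. By Corollary 1, the limit of LIEC-SGD is the gradient flow of $\frac12\|Qu\|^2$ on (15), at speed $\frac{\sigma^2}2(1-\frac1N)>0$.

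We study this flow on the whole sphere. We show that it stays in $\mathcal U$ at every finite time, and then bound the error of its limit.

*Step 1: reduction to the support.* Put $v=\Pi^\perp u$. The flow is
$$\dot v=-\Pi^\perp Qu+\mu v,\qquad \dot c=\mu c,\qquad \mu=\frac{\langle v,Qu\rangle}{\|v\|^2+c^2}.$$
The denominator is at least $c^{*2}$. Since $\|Qu\|$ is nonincreasing, both $\|Qu\|$ and $\|\Pi u^*\|$ are at most $\|\Pi\beta^*\|+\|\bar a\|=O(\sqrt{\nu s})$. The identity $\langle v,Qu\rangle=\|Qu\|^2-\langle\Pi u^*,Qu\rangle$ now gives
$$|\mu|=O(\nu s/c^{*2})=O(\epsilon\nu).\tag{16}$$

Since $Qu=u-u_S$, we have $\dot v=(\mu-1)v+\Pi^\perp u_S$, with $v(0)=-\Pi^\perp\bar a$. Thus $v=\Pi^\perp(\xi-\lambda\bar a)$, where $\xi\in\mathbb R^S$ and
$$\dot\xi=(\mu-1)\xi+u_S,\quad\xi(0)=0,\qquad \dot\lambda=(\mu-1)\lambda,\quad\lambda(0)=1 .$$
In particular, $0<\lambda\le1$ and
$$\beta=\xi+\Pi(\beta^*-\xi)+(1-\lambda)\Pi^\perp\bar a .\tag{17}$$
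Substituting for $u_S$ gives
$$\dot\xi=\Gamma(\beta^*-\xi)+\mu\xi+\omega,\qquad \omega=-(\Pi\bar a+\lambda\Pi^\perp\bar a)_S .$$
By (11), $\|\omega\|=O(\alpha)=O(\epsilon\nu)$.

*Step 2: entrywise control.* Variation of constants yields
$$\xi(t)=\int_0^t\exp\Big(\int_{t-\tau}^t\mu\Big)\,e^{-\tau\Gamma}\big(\Gamma\beta^*+\omega(t-\tau)\big)\,d\tau .$$
Write $O_*$ for a bound in the norm $\|\cdot\|_*$. Expanding in powers of $B$ and using (13), we get
$$e^{-\tau\Gamma}\Gamma\beta^*=\nu e^{-\nu\tau}e^{-\nu\tau B}(I+B)\beta^*=\nu e^{-\nu\tau}\big(\beta^*+O_*(\epsilon e^{\nu\tau/8})\big).$$
By (16), the scalar exponential is $1+O(\epsilon e^{\nu\tau/8})$. By (12), the term containing $\omega$ is $O_*(\epsilon\nu e^{-\nu\tau/2})$. Since $\|\beta^*\|_*=O(1)$, the integrand equals
$$\nu e^{-\nu\tau}\beta^*+O_*(\epsilon\nu e^{-\nu\tau/2}).$$
With $q=1-e^{-\nu t}$, we obtain, uniformly in $t\ge0$,
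$$\xi(t)=q\big(\beta^*+O_*(\epsilon)\big).\tag{18}$$

*Step 3: the flow stays in $\mathcal U$.* Insert (18) into (17), and use (11) and (13). This gives
$$\beta_l=O(\epsilon\nu)\quad(l\notin S),\qquad \beta_l=\big(q+\nu(1-q)\big)\beta_l^*+O\big(\epsilon(q+\nu)\big)\quad(l\in S).$$
Because $q+\nu(1-q)\ge\max\{q,\nu\}$, we have $|\beta_l|\ge\nu/2$ on $S$. All input entries are $O(\epsilon\nu)$. Also $\|u\|=O(\sqrt s)$, so (15) and continuity give $c\ge1$. The first condition defining $\mathcal U$ follows.

The vectors $Q(\beta-a_j)=Qu-Q\tilde a_j$ span the same space as $Qu$ together with the $Q\tilde a_j$. By (17), $u+\lambda\bar a\in\operatorname{range}\Pi+\mathbb R^S$. Since $\lambda>0$, this space is $\operatorname{span}\{Qa_j\}$. It has dimension $n$ almost surely, because $n\le d-s$. The second condition follows.

*Step 4: the limit.* The trajectory stays in a compact subset of the hemisphere $c>0$. This hemisphere is a graph over an open subset of the affine space $\Pi u=\Pi u^*$. On that space, $\|Qu\|^2$ is strictly convex, because $\Gamma$ is positive definite. Every limit point of the gradient flow is critical. Hence $u$ converges to the unique minimizer $u_\infty$ on the affine space.

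Put $\Delta=u_\infty-u^*=\beta_\infty-\beta^*$. Optimality gives $\|Qu_\infty\|\le\|Qu^*\|\le\|\bar a\|$, so $\|Q\Delta\|\le2\|\bar a\|$. Since $\Pi\Delta=0$,
$$\frac\nu2\|\Delta_S\|^2\le\|\Pi\Delta_S\|^2=\|\Pi Q\Delta\|^2\le4\|\bar a\|^2 .$$
By (11), it follows that $\|\Delta\|=O(\alpha/\nu)$ and
$$|\langle\bar a,\Delta\rangle|\le\|\bar a\|\,\|Q\Delta\|+\|\bar a_S\|\,\|\Delta_S\|=O(\alpha^2/\nu).$$
On (15), $\|x\|^2-\|x^*\|^2=2\langle\bar a,\beta-\beta^*\rangle$. Therefore (5) gives
$$\operatorname{Err}(x_\infty)=\|\Delta\|^2+\frac{\langle\bar a,\Delta\rangle^2}{\alpha^2}=O\big((\alpha d/n)^2\big).$$
Choose $C_1$ strictly larger than the implied constant. Then $\operatorname{Err}(\mathsf x(T))<C_1(\alpha d/n)^2$ for all sufficiently large $T$. Theorem 1 and the continuity of $\operatorname{Err}$ complete the proof. ∎
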